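# A Short Convergence Proof for the Guaranteed Convergence Particle Swarm Optimiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guaranteed convergence particle swarm optimiser (GCPSO) avoids stagnation by letting its best particle sample from a cube of adaptive size. This paper gives a short, self-contained proof of the theorem of Van den Bergh and Engelbrecht that the GCPSO reaches the optimality region of a unimodal function with probability one. The proof holds for any swarm size and initial state, provided that the initial level set is bounded, the inertia weight lies in $[0,1)$, and the social coefficient and the lower threshold on the cube size are positive. Unimodal means either quasi-convex without plateaus, or continuous on a regular domain with only global minima. For continuous functions with multiple minima on such a domain, the best value converges to the value at a local minimiser.

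**Keywords:** Particle swarm optimisation, local convergence, random search, convergence proofs

## 1. Introduction

The particle swarm optimiser (PSO) of Kennedy and Eberhart [8] minimises a function by moving a population of *particles*, each drawn towards its own best position and towards the best position of the swarm. Both attractions vanish when the particles meet, so the swarm can come to rest at a point that is not a minimiser.

Van den Bergh and Engelbrecht removed this defect by giving the best particle a random search step of its own [1]. The main theorem of [2] states that the resulting algorithm, the GCPSO, converges to the optimality region of a unimodal function from any initial state. The argument given there combines the local search theorem of Solis and Wets [11] with a geometric estimate of the progress made in one step. Its extension to multiple minima also relies on an analysis of particle trajectories, intended to show that the swarm contracts to a point.

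This paper proves the theorem by counting *successes*, the steps at which the best value improves. There are three observations:

1. Successes have frequency zero.
2. Between successes the best particle follows a linear contraction. Its velocity and search radius are therefore bounded at almost all times.
3. When these are bounded and better points of substantial volume lie nearby, a success soon follows with a probability bounded away from zero.

By the first observation, the situation in the third can arise only with frequency zero, and this gives the theorem. The only tools are union bounds, the Cauchy–Schwarz inequality and Fatou's lemma. The other particles need not converge, or even stay bounded, so no stability region for the acceleration coefficients is required.

Section 2 describes the algorithms, and earlier results are reviewed in Section 3. The assumptions are collected in Section 4. Section 5 contains the proof, first for unimodal functions and then for functions with multiple minima.

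## 2. Particle Swarm Optimisation

A swarm of $h\ge1$ particles is used to minimise a Borel function $f$ on a Borel set $\mathcal S\subseteq\mathbb R^n$. Particles may leave $\mathcal S$, where $f$ is taken to be $+\infty$. Throughout, $\|\cdot\|$ is the maximum norm and $m$ is Lebesgue measure.

### 2.1. The Original PSO

At time $t$, particle $i$ has position $\mathbf x_{i,t}$, velocity $\mathbf v_{i,t}$ and personal best position $\mathbf y_{i,t}$. The global best position is $\hat{\mathbf y}_t$. *Step* $t$ leads from time $t$ to time $t+1$ according to

$$v_{ij,t+1}=wv_{ij,t}+c_1r_{1ij,t}(y_{ij,t}-x_{ij,t})+c_2r_{2ij,t}(\hat y_{j,t}-x_{ij,t}) \tag{1}$$

$$\mathbf x_{i,t+1}=\mathbf x_{i,t}+\mathbf v_{i,t+1} \tag{2}$$

where the numbers $r$ are independent and uniform on $[0,1]$. A best position is replaced only by a strictly better one.

If all positions and best positions coincide and all velocities are zero, nothing ever moves, whatever $f$ may be. As noted in [2], this already shows that the original PSO is not a local minimiser.

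### 2.2. Guaranteed Convergence PSO

The particle $\tau_t$ that holds the global best position will be called the *leader*, and the others *followers*. In the GCPSO the followers use equations (1) and (2), while the leader $\tau=\tau_t$ uses

$$\mathbf x_{\tau,t+1}=\hat{\mathbf y}_t+w\mathbf v_{\tau,t}+\rho_t\mathbf u_t,\qquad \mathbf v_{\tau,t+1}=\mathbf x_{\tau,t+1}-\mathbf x_{\tau,t} \tag{3}$$

The vectors $\mathbf u_t$ are uniform on $[-1,1]^n$, and independent of each other and of the numbers $r$.

Step $t$ is a *success* if $f(\mathbf x_{i,t+1})<f(\hat{\mathbf y}_t)$ for some $i$. The best such particle, with ties broken by index, *wins* the step: it is the leader at time $t+1$, and its position becomes $\hat{\mathbf y}_{t+1}$. Any other step is a *failure*, and changes neither the leader nor the global best position.

The radius $\rho_t$ is doubled when the number of consecutive successes exceeds $s_c$. It is halved when the number of consecutive failures exceeds $f_c$, provided that $\rho_t>\epsilon_m$. Otherwise it is unchanged.

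## 3. Earlier Convergence Results

Solis and Wets [11] showed that a random search reaches the optimality region if every step makes a fixed amount of progress with a fixed positive probability. In [2] this condition is checked for a cube centred on the current solution.

The cube in equation (3), however, is displaced by $w\mathbf v_{\tau,t}$ and may contain no better point. The displacement is argued in [2] to die out, but that argument does not allow for a change of leader or for growth of $\rho_t$.

These effects cannot be ignored. Suppose that the followers were placed by an adversary who made a tiny improvement at every step, with a total gain too small to reach the optimality region. Then $\rho_t$ would grow geometrically. The probability that the leader ever samples a given bounded set $A$ would be at most $m(A)\sum_t(2\rho_t)^{-n}$, which is less than one for large $\rho_0$. A proof must therefore use some property of equation (1). Here a bound on its sampling density suffices.

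Witt [13] analysed the running time of a one-particle GCPSO on the sphere function. Other convergence results concern different modifications of the PSO. These include added noise (Lehre and Witt [9]), forced moves (Schmitt and Wanka [10]), a generalised velocity update (Bonyadi and Michalewicz [3]) and a regularised model without memory (Borghi, Huang and Kim [4]).

The closest method is that of Glasmachers [6] for the (1+1) evolution strategy. He shows that the step size keeps returning to a useful range, and that samples of bounded density then reduce the volume of the set of better points. The proof below shares this outline, and adds the treatment of momentum and of competing particles. It also borrows the fitness-level partition [12], the eigenvalue treatment of a particle's motion [5] and a standard drift argument [7]. The *spread* of Section 5.1 is similar in spirit to the potential in [10]. No theorem from these papers is used.

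## 4. Conditions for Convergence

The initial positions and velocities, the points $\mathbf y_{i,0}\in\mathcal S$ and the radius $\rho_0>0$ are arbitrary and fixed. Random initialisation is covered by conditioning. As in [2], let

$$L_0=\{\mathbf x\in\mathcal S: f(\mathbf x)\le\max_i f(\mathbf y_{i,0})\},\qquad R_\epsilon=\{\mathbf x\in\mathcal S:f(\mathbf x)<\psi+\epsilon\}$$

where $\psi$ is the essential infimum of $f$ on $\mathcal S$. Every $\hat{\mathbf y}_t$ lies in $L_0$.

**Standing condition:** *The set $L_0$ has finite diameter $D$, and $0\le w<1$, $c_2>0$, $\epsilon_m>0$. The coefficient $c_1$ and the positive integers $s_c$ and $f_c$ are arbitrary.*

Put $\delta=\frac14\min\{\rho_0,\epsilon_m\}$. Call step $t$ *quiet* if it and the $f_c+1$ steps before it are all failures. The rule for the radius gives

$$2\delta\le\rho_t,\qquad \rho_{t+1}\le2\rho_t,\qquad \rho_{t+1}\le\tfrac12(\rho_t+\epsilon_m)\ \text{ if step $t$ is quiet.} \tag{4}$$

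The room for improvement near a point $\mathbf x\in L_0$ is measured by

$$b(\mathbf x)=m\{\mathbf x'\in\mathcal S:\|\mathbf x'-\mathbf x\|<\delta,\ f(\mathbf x')<f(\mathbf x)\}\le(2\delta)^n \tag{5}$$

The *frequency* of a sequence of events $E_t$ is $\limsup_{T\to\infty}\frac1T\sum_{t<T}P(E_t)$, and the sequence is *rare* if its frequency is zero. Frequency is subadditive under finite unions, and is unchanged by a fixed shift in time.

The next condition is needed only where it is mentioned.

**Regularity condition:** *The function $f$ is continuous on $\mathcal S$, the set $L_0$ is compact, and either $\mathcal S$ or $L_0$ is the closure of its interior.*

It holds, for example, for every continuous function on a box. It also holds for a continuous function whenever $L_0$ is convex and compact with non-empty interior.

## 5. Local Convergence of the GCPSO

This section assumes the standing condition. The history up to time $t$ is denoted by $\mathcal F_t$.

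### 5.1. The Frequency of Successes

Given $\mathcal F_t$, the $hn$ coordinates $x_{ij,t+1}$ are independent. Each of the leader's coordinates has density at most $1/(2\rho_t)$. A follower's coordinate includes an independent uniform term of width $c_2|\hat y_{j,t}-x_{ij,t}|$, so its density is at most the reciprocal of that width.

Define the *spread* $\sigma_{i,t}$ to be $\delta$ for the leader, and

$$\sigma_{i,t}=\min\Big\{\delta,\ c_2\min_j|\hat y_{j,t}-x_{ij,t}|\Big\}$$

for a follower. If $\sigma_{i,t}>0$, each coordinate of $\mathbf x_{i,t+1}$ then has conditional density at most $1/\sigma_{i,t}$.

**Lemma 5.1.** *Successes are rare.*

**Proof:** Fix an integer $K\ge2$ and let $\theta=K^{-2}$. Call step $t$ a *collapse* if $\sigma_{i,t+1}<\theta\sigma_{i,t}$ for some $i$. Call it a *wide success* if its winner $i$ has $\sigma_{i,t}\ge\sigma_*$, where $\sigma_*=\theta^K\delta$.

*Collapses are unlikely.* If $\sigma_{i,t+1}<\theta\sigma_{i,t}$, then $i$ is a follower at time $t+1$, and some $x_{ij,t+1}$ lies within $\theta\sigma_{i,t}/c_2$ of $\hat y_{j,t+1}$. Moreover, $\hat{\mathbf y}_{t+1}$ is either $\hat{\mathbf y}_t$ or one of the $\mathbf x_{k,t+1}$ with $k\ne i$. These $h$ points are conditionally independent of $\mathbf x_{i,t+1}$. A union bound over $i$, $j$ and the $h$ points shows that a collapse has probability at most $C\theta$, with $C=2nh^2/c_2$.

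*Wide successes are rare.* Let $\beta>0$. Using quantiles of $f$ on $L_0$, partition $\mathbb R$ into finitely many cells, each either a single point or an open interval $J$ with $m\{\mathbf x\in L_0:f(\mathbf x)\in J\}\le\beta$. Being monotone, $f(\hat{\mathbf y}_t)$ changes cell a bounded number of times. At any other success its cell is an interval, so the winner lands in a set of measure at most $\beta$ that is known at time $t$. For a wide success this has probability at most $h\beta\sigma_*^{-n}$, and $\beta$ is arbitrary.

Now suppose that particle $i$ wins step $t$, and also won one of the $K$ preceding steps. Its spread was $\delta$ just after the earlier win. Hence either step $t$ is a wide success, or one of the $K$ preceding steps is a collapse. The remaining wins of each particle are more than $K$ steps apart. The frequency of successes is therefore at most

$$0+KC\theta+\frac hK=\frac{C+h}{K}$$

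and $K$ is arbitrary. ■

### 5.2. The Motion of the Leader

Write $\mathbf v_t=\mathbf v_{\tau_t,t}$ and $\mathbf e_t=\mathbf x_{\tau_t,t}-\hat{\mathbf y}_t$. Let $\lambda$ be the root of $\lambda^2=w(\lambda-1)$ with $\operatorname{Im}\lambda\ge0$. Then $|\lambda|=\sqrt w$, $|\lambda-1|=1$ and $\operatorname{Im}\lambda\ge\frac12\sqrt w$. Taking imaginary parts gives, for all real vectors $\mathbf v$ and $\mathbf e$,

$$\sqrt w\,\|\mathbf v\|\le2\|\lambda\mathbf v-\mathbf e\| \tag{6}$$

The state of the leader is summarised by

$$\mathbf z_t=\lambda\mathbf v_t-\mathbf e_t,\qquad W_t=\|\mathbf z_t\|+4\rho_t$$

Equation (3) moves the leader to the offset $\mathbf e'=w\mathbf v_t+\rho_t\mathbf u_t$ from $\hat{\mathbf y}_t$, with velocity $\mathbf v'=\mathbf e'-\mathbf e_t$. Thus

$$\lambda\mathbf v'-\mathbf e'=\lambda\mathbf z_t+(\lambda-1)\rho_t\mathbf u_t \tag{7}$$

At a failure the left side is $\mathbf z_{t+1}$, so that

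$$\|\mathbf z_{t+1}\|\le\sqrt w\,\|\mathbf z_t\|+\rho_t\|\mathbf u_t\| \tag{8}$$

**Lemma 5.2.** *There is a constant $M$ such that the events $\{W_t>M\}$ are rare.*

**Proof:** Fix $q$ with $\max\{\sqrt w,\frac34\}<q<1$. At a quiet step, (4) and (8) give

$$W_{t+1}\le\sqrt w\,\|\mathbf z_t\|+3\rho_t+2\epsilon_m\le q\max\{W_t,M\} \tag{9}$$

for a sufficiently large constant $M$.

At a success $\mathbf e_{t+1}=\mathbf 0$, so $\|\mathbf z_{t+1}\|=\sqrt w\,\|\mathbf v_{t+1}\|$. If the leader wins, this is at most $2\|\mathbf z_t\|+2\rho_t$ by (6) and (7). Let $V_t=\|\mathbf v_{t+1}\|$ if a follower wins, and $V_t=0$ otherwise. Then, at every step,

$$W_{t+1}\le3W_t+V_t \tag{10}$$

A follower that wins with speed above $D+a$, where $a>0$, must start more than $a$ from $\hat{\mathbf y}_t$ in some coordinate. That coordinate has conditional density at most $1/(c_2a)$, and must land in a fixed interval of length $D$. Hence $P(V_t>D+a)\le hD/(c_2a)$. It follows that $\xi_t=\log(3+V_t/(qM))$ satisfies $E[\xi_t^2]\le C'$, with $C'$ independent of $t$.

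Let $\Phi_t=\log\max\{1,W_t/(qM)\}\ge0$. By (9), a quiet step does not increase $\Phi_t$, and lowers it by at least $\log(1/q)$ if $W_t>M$. By (10), any other step raises it by at most $\xi_t$. Summing these changes and applying the Cauchy–Schwarz inequality,

$$\log\frac1q\,\sum_{t<T}P(t\text{ quiet},\,W_t>M)\le\Phi_0+\Big(C'T\sum_{t<T}P(t\text{ not quiet})\Big)^{1/2}$$

Steps that are not quiet are rare by Lemma 5.1. The right side is therefore $o(T)$, and the lemma follows. ■

The two lemmas now show that the room for improvement is used up.

**Lemma 5.3.** *The averages $\frac1T\sum_{t<T}E[b(\hat{\mathbf y}_t)]$ tend to zero. Consequently, $\liminf_{t\to\infty}b(\hat{\mathbf y}_t)=0$ with probability one.*

**Proof:** Choose $N\ge1$ with $w^{N/2}M\le\delta/4$, and then $\alpha\in(0,1)$ with $N2^NM\alpha\le\delta/4$. Let $H_t$ be the event that one of the steps $t,\dots,t+N$ is a success.

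Condition on $\mathcal F_t$ and suppose that $W_t\le M$. By (4), $2\rho_k\le2^NM$ for $t\le k\le t+N$. With probability $\alpha^{nN}$, the vectors $\mathbf u_t,\dots,\mathbf u_{t+N-1}$ all have norm at most $\alpha$. In that case, either one of these $N$ steps is a success, or $\hat{\mathbf y}_{t+N}=\hat{\mathbf y}_t$ and (8) gives $\|\mathbf z_{t+N}\|\le\delta/2$.

In the second case $w\|\mathbf v_{t+N}\|\le\delta$ by (6). Since $\rho_{t+N}\ge2\delta$, the cube sampled at step $t+N$ contains every point within $\delta$ of $\hat{\mathbf y}_t$. That step then succeeds with conditional probability at least $b(\hat{\mathbf y}_t)(2^NM)^{-n}$, a number not exceeding one. Hence

$$P(H_t\mid\mathcal F_t)\ge\eta\,b(\hat{\mathbf y}_t)\quad\text{on }\{W_t\le M\},\qquad \eta=\alpha^{nN}(2^NM)^{-n}$$

Together with (5), this yields

$$E[b(\hat{\mathbf y}_t)]\le\eta^{-1}P(H_t)+(2\delta)^nP(W_t>M)$$

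Both sequences of events are rare, by Lemmas 5.1 and 5.2. This proves the first claim, and Fatou's lemma gives the second. ■

### 5.3. Unimodal Optimisation Problems

The term *unimodal* is not formally defined in [2]. Both of its usual meanings are covered here.

**Unimodality condition:** *The essential infimum $\psi$ is finite, and one of the following holds.*

*(a) For each $\mathbf x\in L_0$ the set $\{f\le f(\mathbf x)\}$ is convex, and the set $\{f=f(\mathbf x)\}$ has measure zero if $f(\mathbf x)>\psi$. No continuity is required.*

*(b) The regularity condition holds, and every local minimiser in $L_0$ is a global minimiser.*

**Theorem 5.4. Unimodal Functions:** *Assume the standing and unimodality conditions. For every initial state and every $\epsilon>0$, with probability one, $\hat{\mathbf y}_t\in R_\epsilon$ for all sufficiently large $t$. In particular,*

$$\lim_{t\to\infty}P(\hat{\mathbf y}_t\in R_\epsilon)=1$$

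**Proof:** It suffices to show that $b$ has a positive lower bound on $L_0\setminus R_\epsilon$. Lemma 5.3 then forces $\hat{\mathbf y}_t$ into $R_\epsilon$, where it stays because $f(\hat{\mathbf y}_t)$ never increases.

In case (a), let $\mathbf x\in L_0\setminus R_\epsilon$ and $\kappa=\delta/(D+\delta)$. The convex set $\{f\le f(\mathbf x)\}\subseteq L_0$ contains $\mathbf x$ and $R_\epsilon$. It therefore contains $(1-\kappa)\mathbf x+\kappa R_\epsilon$, whose points are at distance less than $\delta$ from $\mathbf x$. Since $\{f=f(\mathbf x)\}$ is null, $b(\mathbf x)\ge\kappa^nm(R_\epsilon)$. This is positive by the definition of $\psi$.

For case (b), the regularity condition gives $b$ two properties on $L_0$.

1. *The function $b$ is lower semicontinuous.* If $\mathbf x_k\to\mathbf x$, each point counted in $b(\mathbf x)$ is counted in $b(\mathbf x_k)$ for all large $k$, and Fatou's lemma applies.
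2. *The function $b$ vanishes only at local minimisers.* At any other point, the set in (5) is non-empty and relatively open in both $\mathcal S$ and $L_0$. One of these is the closure of its interior, so the set has positive measure.

The compact set $L_0\setminus R_\epsilon$ contains no local minimiser, so $b$ has a positive lower bound on it. ■

Plateaus have to be excluded in case (a). Take a single particle at rest at $\hat{\mathbf y}_0$, with both counters at zero, and let $f$ be constant within distance $3\rho_0/(1-\sqrt w)$ of that point. By induction, using (3), (6) and (8), the particle never leaves this plateau and every step fails.

### 5.4. Functions with Multiple Minima

The same lemma applies to functions with several minima, without any decomposition into convex pieces.

**Theorem 5.5. Multiple Minima:** *Assume the standing and regularity conditions. With probability one, the sequence $\hat{\mathbf y}_t$ has a limit point $\mathbf x^*$ that is a local minimiser of $f$, and $f(\hat{\mathbf y}_t)\to f(\mathbf x^*)$. Furthermore, for each $\gamma>0$, the events that $\hat{\mathbf y}_t$ is at distance at least $\gamma$ from every local minimiser are rare.*

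**Proof:** By Lemma 5.3 and compactness, there is almost surely a subsequence along which $b(\hat{\mathbf y}_t)\to0$ and $\hat{\mathbf y}_t$ tends to some $\mathbf x^*\in L_0$. Properties 1 and 2 above show that $b(\mathbf x^*)=0$ and that $\mathbf x^*$ is a local minimiser. Continuity and monotonicity give $f(\hat{\mathbf y}_t)\to f(\mathbf x^*)$.

The same properties give $b$ a positive lower bound on the compact set of points of $L_0$ at distance at least $\gamma$ from every local minimiser. The last claim then follows from the first part of Lemma 5.3. ■

As with the optimality region, convergence here is measured by function values. It is not claimed that the whole sequence of positions converges when there are several minimisers, or that the swarm contracts to a point as asserted in [2].

## 6. Conclusions

The objective of this paper was to give a simple and complete proof of the local convergence theorem for the GCPSO. Under the standing condition, the algorithm was shown to reach the optimality region with probability one on functions that are unimodal in either sense of Section 5.3. Under the regularity condition, its best value converges to the value at a local minimiser.

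The proof treats the full algorithm, with momentum, changes of leader and an adaptive radius that has no upper bound. A single count of successes takes the place of the Solis–Wets theorem and the trajectory analysis used in [2]. The argument gives no rate of convergence, and the restart and random-particle variants of [2] were not considered.
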